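# A Self-Calibrating Gossip Algorithm and the Cost of Communication in Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents who play the same $K$-armed bandit and occasionally pull a short message from a peer drawn from an unknown gossip matrix $P$. The regret bound of Chawla, Sankararaman, Ganesh and Shakkottai, like its later refinements, charges each agent for the whole time that the best arm needs to reach everybody. We give an algorithm whose charge is logarithmic in this time, and we prove matching lower bounds. Suppose each agent may pull $\lfloor t^{1/\beta}\rfloor$ times in $t$ slots. Then for every $P$, the optimal regret of the worst-off agent at horizon $T$ is

$$H\cdot\max_{\emptyset\ne S\subseteq[N]}\frac{\ln\min\{T,\kappa(S)^{-\beta}\}}{|S|},$$

up to universal constant factors and an additive term independent of $P$ and $T$. Here $H$ is the sum of the inverse gaps and $\kappa(S)$ is the weight of $P$ leaving $S$. Our algorithm attains this value without knowing $P$, $T$ or the gaps. It is also within a polylogarithmic factor of the best synchronous policy for $P$, up to an additive term nearly linear in the inverse of the smallest gap.

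## 1 Introduction

Agents who face the same multi-armed bandit (MAB) can divide the work of exploration. The gain depends on how quickly one agent's discoveries reach the others. In this paper we determine how the network and the communication budget limit that gain at a finite horizon.

**Model Overview** - We use the model of Chawla, Sankararaman, Ganesh and Shakkottai [1]. Each of $N$ agents plays one of $K$ arms per slot. During the first $t$ slots, agent $i$ may request at most $B_t$ short messages, each from a fresh draw of an unknown distribution $P(i,\cdot)$. Under assumptions on $P$ and the budget, the main theorem of [1] bounds each agent's regret under the GosInE algorithm, with parameter $\alpha>3$, by

$$4\alpha\ln T\sum_{k=2}^{\lceil K/N\rceil+2}\frac1{\Delta_k}+\frac K4+g+\mathbb E[A_{2\tau_{spr}}].\tag{1}$$

Here $\Delta_k$ are the gaps, $A_x$ is the time of the $x$-th request, and $\tau_{spr}$ is the number of rounds a rumor needs to reach all agents. The last two terms are the cost of communication. For $B_t=\lfloor t^{1/\beta}\rfloor$ with $\beta>1$, the term $g$ is at least of order $(\lceil K/N\rceil/\Delta_2^2)^{\beta/(\beta-1)}$, and the last term is at least $(\mathbb E\tau_{spr})^\beta$. Newton, Ganesh and Reeve [2] later obtained the optimal coefficient of $\ln T$ in the total regret, but their analysis still pays for the full spreading time.

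**Model Motivations** - In a large or unevenly connected system of servers, the cost of communication dominates (1). On a ring with $K=N$ and constant gaps it is at least of order $N^\beta$, while an agent who ignores everyone pays only $O(N\ln T)$. So (1) guarantees no benefit there until $T$ is exponential in $N^{\beta-1}$. We ask how much of this cost is unavoidable.

**Key Contributions**:

**1. Self-Calibrating Gossip (SCG) Algorithm** - Agents use one-bit probes to measure how much help they can currently expect, and they set their own exploration accordingly. No agent waits for news from a particular peer.

**2. Regret of SCG** - Theorem 1 holds for every gossip matrix and every budget. For polynomial budgets, it reduces the dependence on the spreading time from polynomial to logarithmic. It also reduces the dependence on the smallest gap from $\Delta_2^{-2\beta/(\beta-1)}$ to $\Delta_2^{-1}$, up to logarithms. On the ring above, $N^\beta$ becomes $\widetilde O(N^{\beta/(\beta+1)})$.

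**3. Optimal Cost of Communication** - Theorem 4 proves the cut formula in the abstract. Its lower bound holds even for policies that know $P$, time their pulls adaptively and send unlimited messages. Corollary 5 addresses the range in which the formula's additive term dominates, by comparing SCG with all synchronous policies.

## 2 Problem Setup

**Arms of the MAB** - There are $K\ge2$ Bernoulli arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$, in an order unknown to the agents. Write $\Delta_k=\Delta(k)=\mu_1-\mu_k$ and $H=\sum_{k\ge2}1/\Delta_k$. Thus $H\ge\max\{K-1,1/\Delta_2\}$.

**Network among Agents** - There are $N\ge2$ agents and a stochastic $N\times N$ matrix $P$. For $S\subseteq[N]$, put $\kappa(S)=\sum_{u\in S,\,v\notin S}P(u,v)$.

**Agent Actions** - In each slot an agent plays an arm, observes an independent reward, and may then make one information pull. A pull by $i$ calls an independent draw from $P(i,\cdot)$. The reply has $O(\log(NK))$ bits and depends on what the sender knew before the pulls of that slot. Each agent makes at most $B_t$ pulls in the first $t$ slots, where $(B_t)$ is nondecreasing. Without loss of generality, $B_t$ is an integer with $0\le B_t\le t$.

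**Decentralized System** - An agent acts on its own rewards, the replies it has received, and private randomness. A policy is *synchronous* if all agents pull in the same deterministic set of slots. The policies behind (1) and [2] are synchronous, and so is SCG.

**Performance Metric** - If agent $i$ plays $I_t^{(i)}$ in slot $t$, its regret is $R_T^{(i)}=\sum_{t\le T}\Delta(I_t^{(i)})$. We take $T\ge2$. Throughout, $C$ denotes a universal constant and $C_\beta$ a constant depending only on $\beta$. Both may change from line to line.

## 3 Self-Calibrating Gossip Algorithm

**Input Parameters** - The inputs are $N$, $K$ and $(B_t)$. For $j\ge1$ set

$$J=\lceil\log_2N\rceil,\quad M=256JNK,\quad n_j=2^j,\quad d_j=\Big\lfloor\frac{n_j}M\Big\rfloor,\quad \epsilon_j=\sqrt{\frac{j+\ln(2NK)}{n_j}}.$$

Let $L_j$ be the least power of two that is at least $j+J$. Let $m_j$ be the largest $m\in\{1,2,4,\dots\}$ such that

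$$512\,JL_{j'}\,m\le B_{n_{j'}}\quad\text{for all }j'\ge j,\tag{2}$$

and let $m_j=0$ if there is none. Both sequences are nondecreasing, and $m_1=0$.

**Hops and blocks** - A *hop* is a run of slots in each of which every agent pulls. Agents keep their replies fixed during a hop and update them afterwards. In phase $j$, a *block* consists of $m_j$ hops of one slot if $m_j\le N$. Otherwise it consists of $2N$ hops of $\lceil m_j/N\rceil$ slots. A block uses at most $4m_j$ pulls per agent.

**Initialization** - Agent $i$ draws independent uniform variables $U_k^{(i)}\in[0,1]$ for $k\in[K]$, and chooses any arm as its *incumbent* $a_1^{(i)}$. Phase $j=1,2,\dots$ consists of four steps of $n_j$ slots each.

**Step 1: Census** - The agent plays $a_j^{(i)}$ and records the mean $\widehat a$ of these $n_j$ rewards. It also maintains a *rank* $r\in\{0,\dots,J\}$ and a *weight* $w_j^{(i)}=2^{r-J}$.

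If $m_j=0$, the rank is $J$. Otherwise, if $(L_j,m_j)=(L_{j-1},m_{j-1})$, the rank is unchanged. In the remaining case all agents become unranked and run stages $r=0,\dots,J-1$:

- A stage consists of $12L_j$ independent trials of one block each.
- A ranked agent starts each trial with the bit 1. An unranked agent starts with 1 with probability $2^{r-J}$, and with 0 otherwise.
- After each hop, an agent replaces its bit by the maximum of that bit and the bits received.
- An unranked agent that ends at least half of the stage's trials with 1 takes rank $r$.

Agents still unranked at the end take rank $J$.

**Step 2: Search** - The agent's *level* is $\ell=\ell_j^{(i)}=24jw_j^{(i)}$. Its *sticky arms* are those with $U_k^{(i)}\le\ell$. Suppose it has so far chosen $k$ as a sticky arm $n$ times, over all phases, with mean reward $\widehat\mu_{k,n}^{(i)}$. The index of $k$ is

$$\mathrm{Ind}_k^{(i)}(n,\ell)=\widehat\mu_{k,n}^{(i)}+\sqrt{\frac{\ell+2+2\ln\log_2(2n)}{n}},\qquad \mathrm{Ind}_k^{(i)}(0,\ell)=\infty.$$

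The incumbent is a separate option with the fixed index $\widehat a+\epsilon_j$, and rewards from this option are not recorded. In each slot the agent chooses an option of largest index.

**Step 3: Propose** - The *candidate* $c_j^{(i)}$ is the arm played in a uniformly random slot of Step 2. The agent plays it $n_j$ times and obtains the mean $\widehat c$. Its *proposal* is whichever of the incumbent and the candidate has the larger mean. The proposal's *score* is $\lfloor\max\{\widehat a,\widehat c\}/\epsilon_j\rfloor$.

**Step 4: Spread** - The agents run $64J$ blocks, each agent starting from its own proposal and score. A reply consists of the arm currently held and its score modulo $M$.

Each hop is followed by $Kd_j$ slots without pulls. In these slots the agent plays, $d_j$ times, each arm $k$ that it has just received for the first time in this phase, obtaining a mean $\widetilde\mu_k$. It decodes a residue attached to $k$ as the integer with that residue nearest to $\widetilde\mu_k/\epsilon_j$. If $d_j=0$, it takes the residue itself as the score. It then keeps a pair of largest score among its own pair and those received.

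In all other slots of this step the agent plays $a_j^{(i)}$. The arm it holds at the end becomes $a_{j+1}^{(i)}$.

### 3.1 Model Assumptions

Theorem 1 requires nothing beyond Section 2. In particular, it needs neither irreducibility of $P$ nor the growth and convexity conditions on the budget that [1] assumes. The explicit corollaries use the *polynomial budget* $B_t=\lfloor t^{1/\beta}\rfloor$ with $\beta\ge1$.

### 3.2 Regret Guarantee

Let $D_0^{(i)}=\{i\}$. Obtain $D_{m+1}^{(i)}$ from $D_m^{(i)}$ by adding one independent draw from $P(u,\cdot)$ for each $u\in D_m^{(i)}$. By reversing time, $D_m^{(i)}$ has the law of the set of agents whose rumors reach $i$ in $m$ rounds of pulling. For $s\in[N]$, define the *partial spreading time*

$$\tau_s=\min\{m:\ \mathbb P(|D_m^{(i)}|>s)\ge1/2\text{ for every }i\}\in\{1,2,\dots,\infty\}.$$

With $c_0=2^{16}$, put

$$t_s=\sup\{t\in\mathbb N:B_t<c_0\tau_s\ln N\ln(Nt)\},\qquad T_s=\min\{T,t_s\},\qquad\lambda_s=\frac{\ln T_s}{s}.$$

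Informally, after time $t_s$ the budget suffices for everyone to hear from more than $s$ agents. Finally, let

$$f_k(\lambda)=\frac{\lambda+\min\{1,\lambda\}\ln\ln(3/\Delta_k)}{\Delta_k},\qquad F_x(\lambda)=\sum_{k:\Delta_k>x}f_k(\lambda),$$

and write $F=F_0$ and $\widetilde H=F(1)$. Then

$$F(\lambda)\le\min\{\widetilde H\lambda,\ H\lambda+\widetilde H\},\qquad\widetilde H\le H(1+\ln\ln(3H)).\tag{3}$$

**Theorem 1.** *For every gossip matrix and every budget, SCG respects the budget and the message size. For every agent $i$ and every $T\ge2$,*

$$\mathbb E R_T^{(i)}\le C\bigg[\underbrace{F\Big(\frac{\ln T}N\Big)}_{\text{shared exploration}}+\underbrace{\max_{s\le N/2}\min\{T_s,F(\lambda_s)\}}_{\text{network cost}}+\frac{\ln(NH)}{\Delta_2}\bigg].\tag{4}$$

*Moreover,*

$$\mathbb E R_T^{(i)}\le C\ln N\,\max_{s\in[N]}\ \min_{0\le x\le1}\{xT_s+F_x(\lambda_s)\}+C\frac{\ln(NH)}{\Delta_2}.\tag{5}$$

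### 3.3 Discussion

An agent who hears from only $s$ agents until time $T_s$ can either wait, at cost $T_s$, or do a $1/s$ share of the exploration, at cost $F(\lambda_s)$. The network cost takes the cheaper option at the worst scale $s$.

The assumptions of [1] include that $P$ is irreducible and $B_t/\ln t\to\infty$. Under them $t_s<\infty$ for $s<N$, so the regret is $CH\ln T/N$ plus a constant. The next corollary makes the network cost explicit. Let $\bar\tau$ be the largest value of $\mathbb E\tau_{spr}$ over the starting node of the rumor.

**Corollary 2.** *For the polynomial budget and irreducible $P$, the network cost in (4) is at most*

$$C_\beta\min\Big\{\widetilde H\ln\big(\bar\tau\ln(3N)\big),\ \big(\bar\tau\ln N\ln(N\bar\tau)\big)^\beta\Big\}.$$

*If agents call uniformly random neighbors in any connected simple undirected graph, it is also at most $C_\beta(\widetilde H\ln^3N)^{\beta/(\beta+1)}$.*

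The proof is in Appendix C. The network cost is thus logarithmic in $\bar\tau$, and it never exceeds $\bar\tau^\beta$ by more than logarithmic factors. Because of those factors, the iterated logarithm in $F$ and the unoptimized constants, (4) does not dominate (1) term by term. Our messages also carry a short residue besides an arm, which the model allows but GosInE does not use.

### 3.4 Proof Sketch

The full proof is in Appendices A and B. The census has two properties. If everyone can hear from $s$ agents, then all weights are at most $4/s$. Also, for every $P$, an agent is likely to hear in Step 4 from agents of total weight at least $1/8$.

In phase $j$ those agents have total level at least $3j$. So, except with probability $4^{-j}$, one of them has the best arm as a sticky arm and never underestimates it. That agent is likely to propose a nearly optimal arm. Scores travel unchanged, so errors do not accumulate along a path. The resulting recursion for the incumbent's expected gap has contraction factor $3/8$, which outweighs the doubling of the phases.

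## 4 Lower Bound

Fix a profile $0<\Delta_2\le\dots\le\Delta_K\le1/4$. Let $\mathcal I$ be the class of Bernoulli instances, with any labeling of the arms, whose sorted gaps are coordinatewise at least this profile. The worst-case regret of a policy is

$$\mathcal R=\sup_{\mathcal I}\max_i\mathbb E R_T^{(i)}.$$

In the lower bounds, policies may know $P$, $T$ and the profile, share randomness, and send messages of any length.

**Theorem 3.** *Let $1\le t\le T$ and $s\in[N]$. Suppose that either*

*(a) some set $S$ of $s$ agents has $B_{t-1}\kappa(S)\le1/2$, or*

*(b) the policy is synchronous and $B_{t-1}<\tau_s$.*

*Then, with $\ln_+=\max\{0,\ln\}$,*

$$\mathcal R\ge\frac1{32s}\sum_{k=2}^K\frac1{\Delta_k}\ln_+\frac{t\Delta_k}{16\mathcal R}.\tag{6}$$

The proof is in Appendix D.

## 5 Insights

In this section the budget is polynomial. Let $\mathcal R^*$ and $\mathcal R^*_{\rm sync}$ be the infima of $\mathcal R$ over all policies and over synchronous policies, respectively. Theorem 4 and Corollary 5 are proved in Appendix E.

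**1. A Cut Formula for the Optimal Regret** - Define, with $0^{-\beta}=\infty$,

$$\Psi=\max_{\emptyset\ne S\subseteq[N]}\frac{\ln\min\{T,\kappa(S)^{-\beta}\}}{|S|}.$$

**Theorem 4.** *For every $P$, every profile and every $T\ge2$,*

$$\frac{H\Psi}{64}-C_\beta H\ln(NH)\le\mathcal R^*\le\mathcal R(\mathrm{SCG})\le CH\Psi+C_\beta H\ln(NH).$$

*In particular, $\mathcal R^*=\Theta(H\Psi)$ with universal constants once $\Psi\ge C_\beta\ln(NH)$.*

The set $S=[N]$ contributes the full-interaction rate $H\ln T/N$. Any other set contributes the cost of learning in isolation until its first outside call.

For example, let agent 1 call itself with probability $1-p$ and a uniformly random other agent otherwise. Let every other agent call a uniformly random peer. Every proper nonempty $S\ne\{1\}$ has $\kappa(S)\ge1/2$. Up to the additive term, the optimal regret is therefore of order

$$H\max\Big\{\frac{\ln T}N,\ \min\Big(\ln T,\ \beta\ln\frac1p\Big)\Big\}.$$

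When the best arm starts away from agent 1, the bound (1) is at least $p^{-\beta}$.

**2. Near-Optimality on Every Gossip Matrix** - The next comparison is informative even when the regret is far below $H$.

**Corollary 5.** *For every $P$ and $T\ge2$, on every instance with the given profile, SCG satisfies*

$$\max_i\mathbb E R_T^{(i)}\le C_\beta\ln^{2\beta+1}(NH)\,\mathcal R^*_{\rm sync}+C\frac{\ln(NH)}{\Delta_2}.$$

The factor is independent of $P$ and $T$. If $\beta=1$, then $\mathcal R^*_{\rm sync}=\mathcal R^*$, since a policy can pull in every slot and ignore unwanted replies.

**3. Impact of the Graph** - Take $K=N$ and all gaps equal to $1/4$. On every connected graph, Corollary 2 gives regret

$$O_\beta\big(\ln T+(N\ln^3N)^{\beta/(\beta+1)}\big),$$

whatever the conductance.

The exponent of $N$ is optimal for synchronous policies. On the ring $|D_m^{(i)}|\le2m+1$, so $\tau_s\ge s/2$. For $T\ge N$, apply Theorem 3(b) with $s=\lceil N^{1/(\beta+1)}\rceil$ and $t=\lceil(s/2)^\beta\rceil$. It gives

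$$\mathcal R\ge\min\Big\{\frac t{64e},\frac{N-1}{8s}\Big\}=\Omega_\beta\big(N^{\beta/(\beta+1)}\big).$$

## 6 Related Work

The closest work is [1], which extended the complete-graph setting of [3] and from which we take the idea of sticky arms. Newton, Ganesh and Reeve [2] attain the exact Lai–Robbins constant for the total regret, which SCG does not. Vial, Shakkottai and Srikant [4] allow malicious agents. All of these analyses pay for the time until the best arm has spread. We know of no earlier characterization of the finite-horizon regret in this model as a function of $P$.

Other work lets agents address their neighbors directly. Agarwal, Aggarwal and Azizzadenesheli [5] use doubling phases with increasingly accurate recommendations, as we do, and their bound is polynomial in the diameter. Barnea, Lancewicki and Mansour [6] proved the graph-independent individual bound $O(H\ln T/N+K^2+K\sqrt{\ln T})$ when agents message their neighbors in every slot. Their additive term, unlike ours, is free of the gaps. Their variants with short or infrequent messages use nonlocal knowledge of the graph. Neither paper treats random calls from an unknown matrix.

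Several of our tools come from elsewhere:

- Partial information spreading is due to Censor-Hillel and Shachnai [7].
- Doubling a signaling probability appears in [8].
- Combining low-confidence searches of random subsets of arms appears in [9].
- Iterated-logarithm indices appear in [10], and recommending a random past play appears in [11].
- Modular encoding with side information appears in [12, 13].
- The degree-sum argument in Appendix C is from [14].
- The lower bound uses the standard change of measure [15].

## 7 Conclusions

An agent does not need the best arm to spread from a designated owner. It only needs to hear from peers who have together explored enough. For polynomial budgets, this principle gives the optimal regret for every gossip matrix, up to constant factors and an additive $O_\beta(H\ln(NH))$. Below that level, our near-optimality guarantee is relative to synchronous policies. We have not determined how much staggered pulls can gain there, or the optimal cost for budgets that grow more slowly than every polynomial.

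## Appendix A: Proof of Theorem 1

### A.1 Definitions and Notations

For each agent $u$ and arm $k$, an i.i.d. *search tape* supplies the rewards when $u$ chooses $k$ as a sticky arm. All other rewards come from separate tapes. The tapes, the variables $U_k^{(u)}$, the calls, the census coins and the random slots drawn in Step 3 are mutually independent.

The *cone* of agent $i$ over a sequence of hops is built as follows. Start from $\{i\}$ and process the hops from last to first. At each hop, add the agents called during that hop by those already in the set. If agents take maxima after every hop, then $i$ ends with the largest initial value in its cone. The pull schedule is deterministic, so cones and weights depend only on the calls and the census coins.

Let $\mathcal C_j^{(i)}$ be the cone of $i$ over Step 4 of phase $j$, and write $w_j(S)=\sum_{u\in S}w_j^{(u)}$. Let $j_T$ be the phase containing slot $T$. Define

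$$s_j=\min\{s\in[N]:3\tau_s>m_j\},$$

which exists because $\tau_N=\infty$.

Put $\eta_j=9\epsilon_j\mathbf 1\{9\epsilon_j\ge\Delta_2\}$. For every arm $k$ and every $x\ge0$,

$$\Delta_k\le x+3\epsilon_j\quad\Longrightarrow\quad\Delta_k\le\tfrac32x+\eta_j.\tag{7}$$

Indeed, if $\Delta_k\le9\epsilon_j$ then $\Delta_k\le\eta_j$, and otherwise $3\epsilon_j<\Delta_k/3$.

If some $\eta_j$ is positive, let $j^\circ$ be the last such index. Then $2^{j^\circ}\le81(j^\circ+\ln(2NK))/\Delta_2^2$, so $j^\circ\le C\ln(NH)$. Summing a geometric series gives

$$\sum_jn_j\eta_j\le Cn_{j^\circ}\epsilon_{j^\circ}=C\,\frac{j^\circ+\ln(2NK)}{\epsilon_{j^\circ}}\le C\,\frac{\ln(NH)}{\Delta_2}.\tag{8}$$

### A.2 Intermediate Propositions

**Proposition 1.** *Every step fits into its $n_j$ slots, and the budget and message size are respected. Moreover, $n_j\le T_{s_j}$ for $j\le j_T$.*

*Proof.* By (2), $512JL_jm_j\le B_{n_j}\le n_j$. A census takes at most $48JL_jm_j\le n_j$ slots. Step 4 has at most $256Jm_j\le n_j/2$ slots with pulls. It has at most $128JN$ hops, so decoding takes at most $128JNKd_j\le n_j/2$ slots. A message has $O(\log(KM))=O(\log(NK))$ bits.

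The product $L_jm_j$ at least doubles from one census to the next. Hence the number of pulls through phase $j$ is at most $96JL_jm_j+256Jjm_j\le B_{n_j}$. Phase 1 has no pulls, and phase $j\ge2$ starts after slot $4(2^j-2)\ge n_j$. So the budget is respected, and $n_j\le T$ for $j\le j_T$.

Suppose $n_j>t_s$ for $s=s_j$. We have $J\le2\log_2N$ and $L_{j'}\le4\log_2(Nn_{j'})$. Thus for every $j'\ge j$,

$$B_{n_{j'}}\ge c_0\tau_s\ln N\ln(Nn_{j'})\ge512JL_{j'}\cdot6\tau_s.$$

The interval $[3\tau_s,6\tau_s]$ contains a power of two, so $m_j\ge3\tau_s$. This contradicts the definition of $s_j$. ∎

**Proposition 2.** *The cone of any agent over one block of phase $j$ has at least $s_j$ members with probability at least $7/8$.*

*Proof.* We may assume $s_j\ge2$. Put $s=s_j-1$, so that $m_j\ge3\tau_s$. The set $D_{m_j}^{(i)}$ contains the three independent sets obtained by running the chain from $\{i\}$ over three disjoint stretches of $\tau_s$ steps. Hence $\mathbb P(|D_{m_j}^{(i)}|>s)\ge7/8$. If $m_j\le N$, the cone has exactly this law.

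If $m_j>N$, reveal the slots hop by hop, starting from the last hop, and use each slot as one step of the chain. Whenever the chain grows, discard the rest of the current hop. Discarding depends only on slots already revealed, so this produces a copy of the chain, and the copy lies inside the cone. The chain grows at most $N-1$ times. So at least $N$ hops are used in full, giving at least $m_j$ steps. ∎

Suppose agent $i$ is unranked at the start of stage $r$. Given the past, it ends a trial with 1 with probability

$$p_{i,r}=\mathbb E_D[q_r(D)].$$

Here $D$ is its cone over a fresh block. We have $q_r(D)=1$ if $D$ contains an agent of rank below $r$, and $q_r(D)=1-(1-2^{r-J})^{|D|}$ otherwise.

Call a census *accurate* if, at every stage $r$, each unranked agent with $p_{i,r}>3/4$ takes rank $r$, and none with $p_{i,r}<1/4$ does. Let $\mathcal A_j$ be the event that the census in force in phase $j$ is accurate. If $m_j=0$, let $\mathcal A_j$ be the sure event.

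**Proposition 3.** *We have $\mathbb P(\mathcal A_j^c)\le4^{-j}$. On $\mathcal A_j$, for every agent $i$:*

*(i) $w_j^{(i)}\le4/s_j$;*

*(ii) $w_j(\mathcal C_j^{(i)})\ge1/8$ with probability at least $7/8$ over the calls of Step 4.*

*Proof.* If $m_j=0$, then $s_j=1$ and all weights are 1, so the claims hold. Otherwise the census in force used the parameters $(L_j,m_j)$. By Hoeffding's inequality, a given agent errs at a given stage with probability at most $e^{-3L_j/2}\le4^{-L_j}$. There are $NJ\le4^J$ such pairs and $L_j\ge j+J$, which proves the first claim.

(i) Let $r$ be the least integer with $2^{r-J}\ge2/s_j$. Then $r\ge1$ and $2^{r-J}<4/s_j$. If $r\ge J$, we are done. Otherwise, by Proposition 2, an agent unranked at stage $r$ has $p_{i,r}\ge\frac78(1-e^{-2})>\frac34$. So every rank is at most $r$.

(ii) Fix the ranks. Call a block *useful* for agent $v$ if the cone $D$ of $v$ over that block has $w_j(D)\ge1/8$ or contains an agent of lower rank than $v$.

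If $v$ has rank $J$, every block is useful for $v$. If $v$ has rank $r<J$ and the block is not useful, then

$$q_r(D)\le2^{r-J}|D|\le w_j(D)<1/8.$$

Since $p_{v,r}\ge1/4$, a fresh block is useful for $v$ with probability at least $1/8$.

Process the blocks of Step 4 from last to first, starting with $v=i$. Stop if the cone of $v$ over the current block has weight at least $1/8$. Otherwise, move $v$ to a lower-ranked member of that cone if there is one. Every cone examined lies in $\mathcal C_j^{(i)}$.

The procedure stops within $J$ useful blocks. With an unlimited supply of blocks it would therefore use at most $8J$ in expectation. By Markov's inequality, $64J$ blocks suffice with probability at least $7/8$. ∎

Let $\mathcal G_j$ be the event that $\mathcal A_j$ holds and that, in phase $j$:

- every $\widehat a$ and $\widehat c$ is within $\epsilon_j$ of its arm's mean;
- every $\widetilde\mu_k$ is within $\epsilon_j\sqrt{n_j/d_j}$ of $\mu_k$.

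**Proposition 4.** *We have $\mathbb P(\mathcal G_j^c)\le2\cdot4^{-j}$. On $\mathcal G_j$, for every $i$ and every $u\in\mathcal C_j^{(i)}$,*

$$\Delta(a_{j+1}^{(i)})\le\min\{\Delta(a_j^{(u)}),\Delta(c_j^{(u)})\}+3\epsilon_j.$$

*Proof.* There are at most $N(K+2)\le2NK$ estimates, each made from fresh rewards. Each fails with probability at most $2e^{-2j}(2NK)^{-2}$. Together with Proposition 3, this gives the first claim.

On $\mathcal G_j$, the score $z$ of a proposal $k$ satisfies $|z-\mu_k/\epsilon_j|\le2$. If $d_j\ge1$, then $n_j/d_j\le2M$, so

$$|z-\widetilde\mu_k/\epsilon_j|\le2+\sqrt{2M}<M/2.$$

If $d_j=0$, then $0\le z\le\sqrt{n_j}<M$. By induction over the hops, every score is decoded correctly.

The final pair $(k,z)$ of agent $i$ therefore has $z\ge z_u$, where $z_u$ is the initial score of $u$. Hence

$$\mu_k\ge\epsilon_jz-\epsilon_j\ge\epsilon_jz_u-\epsilon_j\ge\max\{\mu_{a_j^{(u)}},\mu_{c_j^{(u)}}\}-3\epsilon_j.\qquad∎$$

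Now fix deterministic tolerances $y_1,\dots,y_{j_T}\in[0,1]$, which are used only in the analysis. For $k\ge2$, define

$$\Lambda_k=\max\{96j/s_j:\ j\le j_T,\ y_j<\Delta_k\},\qquad\max\emptyset=0,$$

$$\nu_k^{(u)}=\mathbf 1\{U_k^{(u)}\le\Lambda_k\}\cdot\#\{n\ge0:\mathrm{Ind}_k^{(u)}(n,\Lambda_k)\ge\mu_k+\Delta_k/2\}.$$

Lemma B.2 gives $\Delta_k\mathbb E\nu_k^{(u)}\le Cf_k(\Lambda_k)$.

On $\mathcal A_j$, all levels are at most $96j/s_j$. The index increases with the level, and each choice of a sticky arm advances its count $n$. This yields the following fact.

**Counting fact.** *Over all phases $j\le j_T$ in which $\mathcal A_j$ holds and $y_j<\Delta_k$, agent $u$ chooses the sticky arm $k$ with index at least $\mu_k+\Delta_k/2$ at most $\nu_k^{(u)}$ times.*

Put $g_j=\max_i\mathbb E\Delta(a_j^{(i)})$ and

$$W=\sum_{j\le j_T}n_jy_j+\sum_{k\ge2}f_k(\Lambda_k)+\frac{\ln(NH)}{\Delta_2}.$$

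**Proposition 5.** $\sum_{j\le j_T}n_jg_j\le CW$.

*Proof.* Define

$$x_j^{(u)}=\min\Big\{x\ge0:\sum_{k:\Delta_k>x}\nu_k^{(u)}\le n_j/8\Big\}.$$

Then $x_j^{(u)}>x$ exactly when $n_j<8\sum_{k:\Delta_k>x}\nu_k^{(u)}$. Since the $n_j$ double,

$$\sum_jn_jx_j^{(u)}=\int_0^1\sum_jn_j\mathbf 1\{x_j^{(u)}>x\}\,dx\le16\sum_{k\ge2}\Delta_k\nu_k^{(u)}.\tag{9}$$

Fix $i$ and $j\le j_T$, and write $\mathcal C=\mathcal C_j^{(i)}$. Call $u$ *reliable* if $U_1^{(u)}\le\ell_j^{(u)}$ and $\mathrm{Ind}_1^{(u)}(n,\ell_j^{(u)})\ge\mu_1$ for all $n$. Let $u^*$ be the lowest-numbered reliable member of $\mathcal C$, or $i$ if there is none.

The agent $u^*$ is determined by the calls, the census coins, and the uniforms and search tapes of arm 1. The variables $x_j^{(u)}$ are identically distributed over $u$ and depend only on the uniforms and search tapes of the other arms. Therefore

$$\mathbb Ex_j^{(u^*)}=\mathbb Ex_j^{(1)}.\tag{10}$$

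Let $\mathcal M$ be the event that $w_j(\mathcal C)\ge1/8$ but $\mathcal C$ has no reliable member. Given the calls and census coins, agents are reliable independently. By Lemma B.1, the conditional probability that no member is reliable is at most $\exp(-\frac12\sum_{u\in\mathcal C}\ell_j^{(u)})$. So

$$\mathbb P(\mathcal M)\le e^{-3j/2}\le4^{-j}.$$

Call a Step 2 slot of agent $u$ *poor* if in that slot it chooses a sticky arm with gap above $\max\{y_j,x_j^{(u)}\}$. A reliable agent only chooses options with index at least $\mu_1$. On $\mathcal A_j$, the counting fact then shows that it has at most $n_j/8$ poor slots.

Let $\mathcal X$ be the event that $\mathcal A_j$ holds and at least one of the following occurs:

- $w_j(\mathcal C)<1/8$;
- $u^*$ is reliable and draws a poor slot in Step 3.

Condition on all the independent variables of Section A.1 except the Step 3 draws and Step 4 calls of phase $j$. This fixes $a_j^{(i)}$, the census, the reliable agents and the poor slots. By Proposition 3(ii), the first alternative has probability at most $1/8$. Conditioning also on the calls fixes $u^*$, so the second has probability at most $1/8$ too. Hence

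$$\mathbb E[\Delta(a_j^{(i)})\mathbf 1_{\mathcal X}]\le g_j/4.\tag{11}$$

On $\mathcal G_j\setminus(\mathcal M\cup\mathcal X)$, the agent $u^*$ is reliable and draws a slot that is not poor. If it chose the incumbent option in that slot, then that option had index at least $\mu_1$. Its gap is then at most $2\epsilon_j$, and so at most $\eta_j$ by (7). In every case,

$$\Delta(c_j^{(u^*)})\le y_j+x_j^{(u^*)}+\eta_j.$$

Apply Proposition 4 and (7) with $u=u^*$ on this event, and with $u=i$ on $\mathcal G_j\cap\mathcal X$. We obtain

$$\Delta(a_{j+1}^{(i)})\le\tfrac32\Delta(a_j^{(i)})\mathbf 1_{\mathcal X}+\tfrac32\big(y_j+x_j^{(u^*)}\big)+\tfrac52\eta_j+\mathbf 1_{\mathcal G_j^c\cup\mathcal M}.$$

By (10) and (11),

$$g_{j+1}\le\tfrac38g_j+\tfrac32\big(y_j+\mathbb Ex_j^{(1)}\big)+\tfrac52\eta_j+3\cdot4^{-j}.$$

Multiply by $n_{j+1}=2n_j$ and sum over $j<j_T$. By (8) and (9), the sum $\Sigma=\sum_{j\le j_T}n_jg_j$ satisfies $\Sigma\le2+\frac34\Sigma+CW$. Since $W\ge\ln2$, the claim follows. ∎

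**Proposition 6.** *For every agent $i$, $\mathbb ER_T^{(i)}\le CW$.*

*Proof.* We bound the regret through the end of phase $j_T$, one step at a time.

Step 1 of phase $j$ costs at most $n_jg_j$ in expectation.

In Step 2, on $\mathcal G_j$, the incumbent option has index at least $\mu_1-\Delta(a_j^{(i)})$. So a chosen sticky arm with $\Delta_k>\max\{y_j,2\Delta(a_j^{(i)})\}$ has index at least $\mu_k+\Delta_k/2$. By the counting fact, the total expected cost of Step 2 is at most

$$\sum_{k\ge2}\Delta_k\mathbb E\nu_k^{(i)}+\sum_{j\le j_T}n_j\big(y_j+2g_j+2\cdot4^{-j}\big).$$

Step 3 has the same expected cost as Step 2, because the candidate comes from a uniformly random slot.

In Step 4, playing the incumbent costs at most $n_jg_j$ in expectation. Every arm played for decoding is one of the $N$ proposals and is played $d_j\le n_j/N$ times. On $\mathcal G_j$, the proposal of $u$ has gap at most $\Delta(a_j^{(u)})+2\epsilon_j$. By (7), decoding costs at most $n_j(\frac32g_j+\eta_j+2\cdot4^{-j})$ in expectation.

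Add these bounds and use Proposition 5 and (8). ∎

### A.3 Proof of Theorem 1

Feasibility is Proposition 1. Below we use that $f_k$ is increasing and that $f_k(c\lambda)\le cf_k(\lambda)$ for $c\ge1$.

For (4), let $\theta=\max_{s\in[N]}\min\{T_s,F(\lambda_s)\}$ and choose $y_j=\mathbf 1\{n_j\le\theta\}$. Then $\sum_jn_jy_j\le2\theta$.

If $y_j=0$, Proposition 1 gives $T_{s_j}\ge n_j>\theta$. It follows that $F(\lambda_{s_j})\le\theta$ and $96j/s_j\le C\lambda_{s_j}$. The $\Lambda_k$ all equal the maximum of $96j/s_j$ over these phases, so $\sum_kf_k(\Lambda_k)\le C\theta$. Finally, $F(\lambda_s)\le2F(\ln T/N)$ for $s>N/2$. Proposition 6 now gives (4).

For (5), group the phases $j\le j_T$ by the value of $\lfloor\log_2s_j\rfloor$. There are at most $1+\log_2N$ groups. In each group let $s$ be the largest $s_j$, let $x$ minimize $xT_s+F_x(\lambda_s)$, and set $y_j=x$.

Throughout the group, $n_j\le T_{s_j}\le T_s$ and $s_j\ge s/2$. So the group contributes at most $2xT_s$ to $\sum_jn_jy_j$. The arms whose $\Lambda_k$ is attained in the group contribute at most $CF_x(\lambda_s)$ to $\sum_kf_k(\Lambda_k)$. Sum over the groups and apply Proposition 6. ∎

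## Appendix B: Analysis of the Index

**Lemma B.1.** *Fix $\ell>0$. With probability at least $1-e^{-\ell/2}$, we have both $U_1^{(u)}\le\ell$ and $\mathrm{Ind}_1^{(u)}(n,\ell)\ge\mu_1$ for all $n$.*

*Proof.* For $h\ge0$, put $b_h=\ell+2+2\ln(h+1)$. If the index is below $\mu_1$ at some $n\in[2^h,2^{h+1})$, then $n(\mu_1-\widehat\mu_{1,n}^{(u)})\ge\sqrt{2^hb_h}$. Hoeffding's maximal inequality states that

$$\mathbb P\big(\exists n\le n_0:\ n(\mu_1-\widehat\mu_{1,n}^{(u)})\ge z\big)\le e^{-2z^2/n_0}.$$

So this event has probability at most $e^{-b_h}$. Summing over $h$ gives $e^{-\ell-2}\pi^2/6\le e^{-\ell-1}$.

The probability in the lemma is thus at least $\min\{1,\ell\}(1-e^{-\ell-1})$. For $\ell\ge1$ this exceeds $1-e^{-\ell/2}$. For $\ell<1$ it is at least $\ell/2\ge1-e^{-\ell/2}$. ∎

**Lemma B.2.** $\Delta_k\mathbb E\nu_k^{(u)}\le Cf_k(\Lambda_k)$.

*Proof.* Write $n=z/\Delta_k^2$. For $z\ge1$ we have $\log_2(2n)\le3\ln(3/\Delta_k)\log_2(2z)$. Hence the square root in $\mathrm{Ind}_k^{(u)}(n,\Lambda_k)$ is at most $\Delta_k/4$ for all

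$$n\ge n_0:=C\big(\Lambda_k+1+\ln\ln(3/\Delta_k)\big)/\Delta_k^2.$$

Such an $n$ is counted only if $\widehat\mu_{k,n}^{(u)}\ge\mu_k+\Delta_k/4$, which has probability at most $e^{-n\Delta_k^2/8}$. Since $U_k^{(u)}$ is independent of the tape,

$$\mathbb E\nu_k^{(u)}\le\min\{1,\Lambda_k\}\big(n_0+1+8/\Delta_k^2\big).$$

Conclude with $\min\{1,\Lambda\}(\Lambda+1)\le2\Lambda$. ∎

## Appendix C: Proof of Corollary 2

**Lemma C.1.** *Let $s\le N/2$ and $\kappa_s=\min_{1\le|S|\le s}\kappa(S)$. Then $\tau_s\le4s/\kappa_s$ and $\tau_s\le4\bar\tau$. For uniform calls on a connected simple undirected graph, $\tau_s\le32s$.*

*Proof.* Singletons show that $\kappa_s\le1$. While the chain is at a set $D$ with $|D|\le s$, it grows with probability at least $1-e^{-\kappa(D)}\ge\kappa_s/2$. So it exceeds size $s$ in expected time at most $2s/\kappa_s$. Markov's inequality gives the first bound.

After $\lfloor4\bar\tau\rfloor$ rounds, the rumor of any given agent has missed $i$ with probability at most $1/4$. So with probability at least $1/2$, fewer than $N/2$ rumors have missed $i$. This gives the second bound.

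For the third, let $X$ consist of the $2s$ vertices nearest to $i$. Suppose $v\in X$ and all vertices strictly nearer to $i$ have degree at most $2s$. Take a shortest path $i=v_0,\dots,v_d=v$. The neighbors of $v_0,\dots,v_{d-2}$ lie in $X$, and each vertex is adjacent to at most three path vertices. The chain therefore reaches $v$ in expected time at most

$$\sum_{l<d}\deg v_l\le3|X|+2s=8s.$$

If all degrees in $X$ are at most $2s$, then after $32s$ steps the chain misses at most $s/2$ members of $X$ in expectation. With probability at least $1/2$ it misses fewer than $s$, as required.

Otherwise, let $v$ be a nearest member of $X$ with degree above $2s$. Once the chain contains $v$, it grows with probability at least $1/2$ per step until its size exceeds $s$. The total expected time is at most $10s$, so $20s$ steps suffice with probability at least $1/2$. ∎

**Lemma C.2.** *For the polynomial budget and every $s\in[N]$,*

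$$T_s\le C_\beta\big(\tau_s\ln N\ln(NT_s)\big)^\beta,\qquad\ln T_s\le2\beta\ln\tau_s+C_\beta\ln\ln(3N).\tag{12}$$

*Proof.* We may assume $\tau_s<\infty$, so that $t_s<\infty$. Since $B_t\ge t^{1/\beta}/2$, the inequality

$$\frac{t^{1/\beta}}{\beta+\ln(Nt)}\le2c_0\tau_s\ln N$$

holds at $t=t_s$. Its left side increases with $t$, so it also holds at $T_s$. This gives the first bound. For the second, take logarithms and use $\beta\ln\ln(NT_s)\le\frac12\ln T_s+C_\beta\ln\ln(3N)$. ∎

*Proof of Corollary 2.* Let $s\le N/2$. Substituting $\tau_s\le4\bar\tau$ into (12) gives

$$\ln T_s\le C_\beta\ln(\bar\tau\ln(3N)),\qquad T_s\le C_\beta\big(\bar\tau\ln N\ln(N\bar\tau)\big)^\beta.$$

With (3), this proves the first claim.

On a connected graph, substituting $\tau_s\le32s$ gives $T_s\le C_\beta(s\ln^2N)^\beta$ and $F(\lambda_s)\le C_\beta\widetilde H\ln N/s$. Now apply $\min\{a,b\}\le a^{1/(\beta+1)}b^{\beta/(\beta+1)}$. ∎

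## Appendix D: Proof of Theorem 3

Let $\omega$ consist of the policy's randomness and each agent's sequence of callees. Its law does not depend on the instance. Let $V_k^{(u)}$ be the number of times agent $u$ plays arm $k$ in the first $t$ slots.

In each case we construct an agent $i$, an event $\mathcal E$ and a set $\mathcal O\subseteq[N]\times[t]$, the last two determined by $\omega$. We also construct numbers $\pi_u\ge0$ with $\sum_u\pi_u\le s$. They satisfy:

1. $\mathbb P(\mathcal E)\ge1/2$ and $\{i\}\times[t]\subseteq\mathcal O$.
2. On $\mathcal E$, the arm played at each pair in $\mathcal O$ is a function of $\omega$ and the rewards at earlier pairs in $\mathcal O$.
3. For all $u$, $t'$ and $k$, $\ \mathbb P\big(\mathcal E,\ (u,t')\in\mathcal O,\ I_{t'}^{(u)}=k\big)\le\pi_u\,\mathbb P(I_{t'}^{(u)}=k)$.

*Case (a).* Take any $i\in S$, $\mathcal O=S\times[t]$ and $\pi_u=\mathbf 1\{u\in S\}$. Let $\mathcal E$ be the event that the first $B_{t-1}$ callees of every member of $S$ lie in $S$. A union bound gives $\mathbb P(\mathcal E^c)\le B_{t-1}\kappa(S)\le1/2$. On $\mathcal E$ no message enters $S$ before slot $t$, however the pulls are timed. The three properties follow.

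*Case (b).* Fewer than $\tau_s$ rounds of pulls precede slot $t$. For $t'\le t$, let $\mathcal C(t')$ be the cone of $i$ over the rounds in slots $t',\dots,t-1$, with each round treated as a hop. By the definition of $\tau_s$, we can choose $i$ so that $\mathcal E=\{|\mathcal C(1)|\le s\}$ has probability at least $1/2$. Put $\mathcal O=\{(u,t'):u\in\mathcal C(t')\}$. Properties 1 and 2 follow from the definition of a cone.

The sets $\mathcal C(t')$ are nested, and $\mathcal C(t)=\{i\}$. Let $\mathcal C^*$ be the largest of them with at most $s$ members, and put $\pi_u=\mathbb P(u\in\mathcal C^*)$. Consider the event

$$\{u\in\mathcal C(t'),\ |\mathcal C(t')|\le s\}.$$

It contains $\mathcal E\cap\{(u,t')\in\mathcal O\}$ and has probability at most $\pi_u$. It depends only on calls in slots $t'$ and later, so it is independent of $I_{t'}^{(u)}$. This proves property 3.

*Change of measure.* Take the base instance $\mu_1=1/2$ and $\mu_l=1/2-\Delta_l$ for $l\ge2$. For a fixed $k\ge2$, form an alternative by raising $\mu_k$ to $1/2+\Delta_k$. Both instances belong to $\mathcal I$, and

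$$\mathrm{KL}\big(\tfrac12-\Delta_k,\tfrac12+\Delta_k\big)=2\Delta_k\ln\frac{1+2\Delta_k}{1-2\Delta_k}\le16\Delta_k^2.$$

Let $Q$ and $Q'$ be the joint laws of $\omega$ and the rewards in $\mathcal O$, conditional on $\mathcal E$, under the two instances. The chain rule and properties 1–3 give

$$\mathrm{KL}(Q,Q')\le32\Delta_k^2\sum_u\pi_u\mathbb EV_k^{(u)},$$

where expectations refer to the base instance.

On $\mathcal E$, the event $A=\{V_k^{(i)}\ge t/2\}$ is determined by these variables. Agent $i$ has regret at least $t\Delta_k/2$ on $A$ in the base instance, and on $A^c$ in the alternative. By Markov's inequality and property 1,

$$Q(A)+Q'(A^c)\le\frac{8\mathcal R}{t\Delta_k}.$$

The Bretagnolle–Huber inequality [15, Theorem 14.2] states that $Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$. Hence $\mathcal R>0$ and

$$\sum_u\pi_u\Delta_k\mathbb EV_k^{(u)}\ge\frac1{32\Delta_k}\ln_+\frac{t\Delta_k}{16\mathcal R}.$$

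Summed over $k$, the left side is at most $s\mathcal R$. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 5

We first note that (6) implies

$$\mathcal R\ge\frac H{64s}\big(\ln t-4\ln(4H)\big).\tag{13}$$

This is clear if $\mathcal R\ge H\ln t$. Otherwise, $\Delta_k\ge1/H$ and $\ln t\le\sqrt t$ give $t\Delta_k/(16\mathcal R)\ge\sqrt t/(4H)^2$, and we substitute this into (6).

*Proof of Theorem 4.* Let $S$ attain $\Psi$, and put $t=\min\{T,\lceil(2\kappa(S))^{-\beta}\rceil\}$. Then $B_{t-1}\kappa(S)\le1/2$ and $\ln t\ge|S|\Psi-\beta\ln2$. Theorem 3(a) and (13) give the lower bound.

For the upper bound, let $s\le N/2$. The set attaining $\kappa_s$ has at most $s$ members, and $\Psi\ge\ln T/N>0$. So $0\le\ln\min\{T,\kappa_s^{-\beta}\}\le s\Psi$. By (12), the bound $\tau_s\le4s/\kappa_s$, and $T_s\le T$,

$$\ln T_s\le2s\Psi+2\beta\ln(4s)+C_\beta\ln\ln(3N).$$

Thus $\lambda_s\le2\Psi+C_\beta\ln\ln(3N)$. By (3) and (4), the regret of SCG on any instance is at most $CH\Psi+C_\beta H\ln(NH)$, with $H$ computed from that instance. This expression increases with $H$, and the given profile has the largest $H$ in $\mathcal I$. ∎

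*Proof of Corollary 5.* Let $\mathcal R$ be the worst-case regret of any synchronous policy, and put $\zeta=\ln(NH)\ge1$. By (5), it suffices to show that for every $s\in[N]$,

$$\min_x\{xT_s+F_x(\lambda_s)\}\le C_\beta\zeta^{2\beta}\mathcal R.$$

Take $t=\min\{T,\lceil\tau_s^\beta\rceil\}$. Then $B_{t-1}<\tau_s$, so Theorem 3(b) applies. Either $T_s\le t$ or $\tau_s^\beta\le t$, and in both cases (12) gives

$$\ln T_s\le2\ln t+C_\beta\zeta,\qquad T_s\le C_\beta t\big(\zeta\ln(NT_s)\big)^\beta.$$

The definition of $f_k$ gives $F_x(\lambda)\le C\zeta\lambda\sum_{k:\Delta_k>x}1/\Delta_k$.

Suppose $\ln t\ge8\ln(4H)$. Then (13) gives $\mathcal R\ge H\ln t/(128s)$. Taking $x=0$, we get $F_0(\lambda_s)\le C_\beta\zeta^2\mathcal R$.

Suppose instead that $\ln t<8\ln(4H)$. Then $\ln T_s\le C_\beta\zeta$ and $T_s\le C_\beta\zeta^{2\beta}t$. Take $x=\min\{1,16e\mathcal R/t\}$, so that $xT_s\le C_\beta\zeta^{2\beta}\mathcal R$. For every $k$ with $\Delta_k>x$, the logarithm in (6) is at least 1. Hence $\sum_{k:\Delta_k>x}1/\Delta_k\le32s\mathcal R$, and $F_x(\lambda_s)\le C_\beta\zeta^2\mathcal R$.

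Since $\beta\ge1$, both cases give the required bound. ∎
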